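# Bootstrapping versus Return Regression: An Exponential Statistical-Query Separation for Delayed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when temporal difference (TD) learning is inherently slower than regression on complete returns. The policy is fixed, the data are on-policy, and the value function lies in a known class. A *transition learner* is any algorithm that uses approximate averages over single transitions, that is, statistical queries.

For value functions that average an unknown feature over the parts of a state, we characterize such learners in the worst case over dynamics. An efficient one exists if and only if polynomially many fixed functions linearly approximate every candidate feature. In that case TD(0) with a clipped linear critic already suffices. Return regression, in contrast, can learn the feature. On explicit classes it needs polynomially many episodes, while every transition learner has cost $2^{\Omega(T)}$ at mean delay $T$. If learning parity with noise is hard, every algorithm that receives independent transitions needs superpolynomial time.

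We also construct a task with fixed delay $T$ in which one action determines the return and the value function is a single threshold unit. From uniformly random actions, return regression finds the optimal policy in $O(\sqrt T\log T)$ episodes. Transition learners need cost $2^{\Omega(\sqrt T)}$ to gain any constant advantage over guessing.

## 1 Introduction

A delayed reward can be credited to its cause in two ways. TD methods pass predictions backward one transition at a time [18]. Alternatively, a model can be fitted directly to complete returns. Arjona-Medina et al. [3] took the second route with RUDDER, which turns a return predictor into redistributed rewards. Their motivation was that TD becomes exponentially slow as the delay grows.

The evidence for that claim is incomplete. Theorem 2 of [3] shows that the first update to reach an early state is exponentially small, which does not bound the total learning time. Step sizes $1/i$ cause exponential slowness [4], but with suitable steps on-policy linear TD is polynomial in the horizon [5, 19]. A recent comparison of redistribution with tabular TD finds a linear gap in propagation time [16]. Statistically, TD can even beat Monte Carlo [7]. Nonlinear TD can diverge on-policy [19], but that concerns one update rule, and wide networks trained by TD converge in a mean-field limit [22].

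Known lower bounds for broad classes of algorithms rely on other difficulties: off-policy data [9, 20], or control and exploration [10, 14]. Closest in spirit are Golowich, Moitra and Rohatgi [10], who use noisy parities to separate exploration from supervised learning.

We show that delay suffices, with a fixed policy, on-policy data and an exactly representable value function. The obstacle is feature learning. Supervised methods can learn a neuron that no small set of fixed features approximates [21]. For the pooled value classes defined below, and in the worst case over dynamics, statistical queries about transitions lose this ability (Theorems 1 and 2). Return regression keeps it (Proposition 1). Theorems 3–5 give explicit separations.

Several tools come from earlier work:

- Statistical queries and the hardness of parities are from [6, 15].
- The duality between $L^1$ approximation and hard labels is from agnostic learning [8], as is the use of the correlation between majority and parity [13].
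- Antisymmetric perturbations that preserve a stationary law are standard in sampling [11].
- The analysis of the clipped critic adapts GLM-tron [12].
- The reduction from noisy parities uses a bit-flipping device from [2].

Our contribution is a construction of dynamics that turns an exactly specified evaluation problem into one that, seen through transitions, requires agnostic learning.

## 2 Feature Learning for TD Estimates

**Transition Learners.** A transition consists of a time index, a state, an action if there is one, and the resulting reward and next state. A *query* is a function of one transition with values in $[-1,1]$. An oracle returns its expectation up to an arbitrary error of at most $\tau\le1$.

A *transition learner* is a possibly randomized algorithm that makes at most $q$ adaptive queries. Its *cost* is $\max(q,1/\tau)$, and its other computation is free. The model includes batch updates of precision $\tau$ for any critic architecture and any one-step loss with bounded gradients. It therefore covers target networks, distributional critics and one-step world models.

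**Pooled Value Functions.** Let $\mu$ be a distribution with full support on a finite set $X$. Let $\mathcal C$ be a class of functions $c:X\to[-1,1]$ with mean zero. A state is a tuple $y=(y_1,\dots,y_T)\in X^T$. Put $\nu=\mu^{\otimes T}$ and $\beta=1-1/T$. Unmarked norms and inner products are those of $L^2(\mu)$ or $L^2(\nu)$.

An episode starts from $\nu$. At each step it ends with probability $1/T$ and pays its only reward $G\in\{\pm1\}$, whose mean in state $y$ is $u(y)$. Otherwise the state moves by a kernel $P$ that preserves $\nu$. The mean delay is $T$, and the value function is the unique solution of

$$V=u/T+\beta PV. \tag{1}$$

Let $\mathcal M_T(\mathcal C)$ consist of all such processes whose value function has the form

$$V_c(y)=\frac1{3T}\sum_{j=1}^T c(y_j),\qquad c\in\mathcal C. \tag{2}$$

If $c$ is a neuron, (2) is a convolutional unit with average pooling. These processes are stationary, so we omit the time index.

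We have $\|V_c-V_{c'}\|=\|c-c'\|/(3\sqrt T)$. Accordingly, a learner has *accuracy* $\varepsilon\in(0,1]$ if, for every process in $\mathcal M_T(\mathcal C)$ and every valid oracle, its output satisfies $\|\hat V-V\|\le\varepsilon/(3\sqrt T)$ with probability at least $2/3$.

**Delay Forces Fixed Features.** Let $\dim_\eta(\mathcal C)$ be the least positive dimension of a linear space that is within $L^1(\mu)$ distance $\eta$ of every $c\in\mathcal C$. The first theorem extracts such a space from any successful learner.

**Theorem 1.** *Suppose a transition learner has accuracy $\varepsilon$ on $\mathcal M_T(\mathcal C)$ with $q$ queries of tolerance $\tau$. Let $\eta\in(0,1]$ satisfy*

$$T\ \ge\ 11000\,\eta^{-2}\log\frac{56}{\eta\tau}. \tag{3}$$

*Then there is a linear space $W$ of dimension at most $1+3600q/(\eta\tau)^2$ with the following property. Any two members of $\mathcal C$ at $L^1$ distance more than $\eta$ from $W$ are within $L^2$ distance $2\varepsilon$ of each other. In particular, if $\varepsilon\le\eta/2$, then*

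$$\dim_\eta(\mathcal C)\le 2+3600q/(\eta\tau)^2 .$$

Appendices A1 and A2 contain the proof. Up to a logarithm, the learner must supply features of accuracy $T^{-1/2}$. The same scale appears for linear TD: the contraction argument of [19], combined with Pythagoras' theorem, inflates an $L^2$ approximation error by at most $(1-\beta^2)^{-1/2}\le\sqrt T$.

The converse needs only the ordinary TD update.

**Theorem 2.** *Let $N=\dim_\eta(\mathcal C)$ for $\eta=\varepsilon^2/(18T^2)$. There are $N$ fixed features with which projected and averaged TD(0), using a linear critic clipped to $[-1,1]$, has accuracy $\varepsilon$ on $\mathcal M_T(\mathcal C)$ at cost $\mathrm{poly}(N,T,1/\varepsilon)$.*

**Corollary 1.** *For any sequence of classes $\mathcal C_n$, the following are equivalent:*

1. *Transition learners achieve accuracy $\varepsilon$ on $\mathcal M_T(\mathcal C_n)$ at cost $\mathrm{poly}(n,T,1/\varepsilon)$.*
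2. *$\dim_\eta(\mathcal C_n)\le\mathrm{poly}(n,1/\eta)$.*
3. *Clipped linear TD(0) with fixed features achieves accuracy $\varepsilon$ on $\mathcal M_T(\mathcal C_n)$ at cost $\mathrm{poly}(n,T,1/\varepsilon)$.*

Both statements are proved in Appendix A3.

## 3 Return Regression and Reward Redistribution

In an optimal return decomposition, the redistributed rewards are differences of successive value predictions [3]. Learning $V$ therefore supplies the redistribution. A learner that pairs the initial state with the final return can do this by supervised learning, whatever the dynamics.

**Proposition 1.** *Suppose $\mathcal C$ can be learned to $L^2$ error $\varepsilon$ from $q$ correlations $\langle f,c\rangle$ with $|f|\le1$, each known to tolerance $\tau$. Then accuracy $\varepsilon$ on $\mathcal M_T(\mathcal C)$ is attainable with $q$ queries of tolerance $\tau/(3T)$ about the initial state and the return.*

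*Proof.* The parts of the initial state $y$ are independent, and $c$ has mean zero. Hence

$$\mathrm E[Gf(y_1)]=\mathrm E[V_c(y)f(y_1)]=\frac{\langle f,c\rangle}{3T}. \tag{4}$$

Run the supervised learner with these answers. Center its output $\hat c$, which cannot increase the error, and return $V_{\hat c}$. ∎

## 4 Artificial Tasks

**Pooled Neurons.** Let $\mu$ be uniform on $\{\pm1\}^d$ with $d=2n$. For $S\subseteq[d]$, put

$$Z_S(x)=\sum_{i\in S}x_i,\qquad \chi_S(x)=\prod_{i\in S}x_i,\qquad \ell_S(x)=\frac1d\sum_{i=1}^d s_ix_i,$$

where $s_i=-1$ on $S$ and $s_i=1$ elsewhere.

| Class | Feature $c_S$ | Sets $S$ | Choice of $n$ |
|---|---|---|---|
| Threshold | $\operatorname{sign}Z_S$ | size $n$, $n$ odd | $\Theta(T^{1/2})$ |
| ReLU | $(\max(Z_S,0)-\mathrm E\max(Z_S,0))/n$ | size $n$, $n$ even | $\Theta(T^{1/4})$ |
| Parity plus linear | $(\chi_S+\ell_S)/2$ | size at least 2 | $\Theta(T)$ |

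**Theorem 3.** *For each class in the table, a transition learner that achieves $\|\hat V-V\|\le\|V\|/2$ with probability $2/3$ throughout $\mathcal M_T(\mathcal C)$ has cost $2^{\Omega(n)}$. Correlating the return with the bits of the initial state recovers $V$ exactly, with probability $2/3$, from $O(n^2T^2\log n)$ episodes.*

**Beyond Statistical Queries.** Small-batch updates in exact arithmetic can be more powerful than statistical queries [1]. For the last class we therefore give a reduction that applies to arbitrary algorithms.

Learning parity with noise (LPN) asks to distinguish two sources of labeled uniform inputs. In one, the labels are $\chi_S(x)$ for a random secret $S$, each flipped with probability $1/4$. In the other, they are independent fair signs.

**Theorem 4.** *There is a constant $b_0>0$ such that the following holds for large $T$ and the parity-plus-linear class. Suppose an algorithm receives independent transitions and runs in time $K\le2^{b_0T}$. Suppose that on every process in $\mathcal M_T(\mathcal C)$ it outputs, with probability $2/3$, a circuit $\hat V$ with $\|\hat V-V\|\le\|V\|/2$. Then LPN on $d$ bits can be solved with constant advantage in time $\mathrm{poly}(K,T)$.*

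**One Action, One Neuron, Fixed Delay.** The tasks above have random length and pooled values of small variance. The next task has neither property.

Let $n$ be the largest odd integer with $(n+2)^2\le T$, and let $s\in\{\pm1\}^n$ be unknown. The agent sees a uniform $x\in\{\pm1\}^n$ and chooses $a\in\{\pm1\}$. The environment then makes $T$ uncontrolled steps through states $(t,\theta,y)$, where $\theta$ is an integer and $y\in\{\pm1\}^n$. Finally it pays a reward $G\in\{0,1\}$.

**Theorem 5.** *There are MDPs of this form, one for each $s$, with the following properties when the data are generated by uniformly random actions.*

1. *The return is $G=\mathbf 1\{a\langle s,x\rangle>0\}$. After the action, the value function at every time is $\mathbf 1\{\langle s,y\rangle\ge2\theta-n\}$.*
2. *The signs of the empirical mean of $(2G-1)ax$ equal $s$ with probability $2/3$ after $O(n\log n)$ episodes. This gives a policy with return 1.*
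3. *For every transition learner, there are an $s$ and a valid oracle for which its output policy has expected return at most*
$$\frac12+\frac{6q}{\tau}\big(\cos\tfrac1{16}\big)^{n-1}.$$

Here $\langle s,x\rangle=\sum_i s_ix_i$. The optimal redistribution moves the entire reward to the first action. A transition learner needs cost $2^{\Omega(\sqrt T)}$ to gain a constant advantage in choosing that action. Appendix A4 proves Theorems 3–5.

**Multi-Step Updates.** Insert $m-1$ idle steps between successive transitions of any of these processes. A window of $m$ transitions then contains at most one original transition. The lower bounds therefore extend to queries about such windows, at $m$ times the delay. This covers $m$-step TD and eligibility traces truncated after $m$ steps.

## 5 Discussion and Conclusion

**The Obstacle Is Computational.** Transitions do contain the information. For a finite class, test the TD error of each candidate $V_{c'}$ against all differences $V_{c''}-V_{c'}$. Every test has mean zero for the true candidate $c$. By (A5) below, a wrong candidate has a test with mean at least $\|V_c-V_{c'}\|^2/T$. Thus $\mathrm{poly}(T,1/\varepsilon)\log|\mathcal C|$ transitions suffice if exhaustive search is allowed.

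**Scope.** The lower bounds are worst-case statements about a fixed data-generating policy. They do not cover learners that reset the environment, change that policy, or reassemble whole episodes from transitions. The characterization concerns the pooled classes (2). We make no claim about how often such dynamics occur in practice.

**Conclusion.** In the statistical query model, the exponential advantage over TD proposed in [3] exists, and it holds against every one-step update rule. On pooled classes, transition learners are polynomially equivalent to clipped linear TD. Return regression retains the supervised ability to learn features.

# Appendix

## A1 Dynamics That Hide the Value Function

The *null process* pays a fair sign when it ends. Otherwise it picks $j$ uniformly from $[T]$ and redraws $y_j$ from $\mu$, producing $y'$. We perturb it using two functions $c$ and $h$. Write

$$A(y)=\sum_i c(y_i),\qquad B(y)=\sum_i h(y_i),$$

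and let $A_{-j},B_{-j}$ omit the $j$th term.

The perturbation rotates the pair $(A,B)$. On typical states the expected terminal reward depends only on $B$, yet the value depends only on $A$.

**Lemma A1.** *Let $c,h:X\to[-1,1]$ have mean zero, with $\eta_0=\langle c,h\rangle\ge\eta>0$ and $\eta^2T\ge1296$. Put*

$$\kappa=\frac{\beta^{-2}-1}{\eta_0}\le\frac3{\eta T}.$$

*There is a process in $\mathcal M_T(\{c\})$ that picks $j$ uniformly and redraws $y_j$ with density $1+a_j(y')$ relative to $\mu$. For all $y$ outside a set of probability $\zeta\le4e^{-\eta^2T/10368}$,*

$$a_j(y')=a_j^\circ:=\kappa\big(A_{-j}\,h(y'_j)-B_{-j}\,c(y'_j)\big),\qquad u(y)=u^\circ:=\tfrac13\beta^2\kappa\|c\|^2B(y). \tag{A1}$$

*Proof.* The bound on $\kappa$ follows from $(2T-1)/(T-1)^2\le3/T$, which holds for $T\ge5$.

**The kernel.** Put $R=\eta T/36$, so that $R^2\ge T$ and $R\ge36$. Let $g$ be the function $2-\max(|A|,|B|)/R$ clipped to $[0,1]$. Changing one coordinate changes $g$ by at most $2/R$.

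Let $\mathrm E_i$ average over coordinate $i$, and let $D_i=I-\mathrm E_i$. Write $c_i,h_i$ for $c,h$ applied to coordinate $i$. Define

$$\psi_{ij}=(c_ih_j-h_ic_j)\,g,\qquad a_j=\kappa\,D_j\sum_{i\ne j}D_i\psi_{ij}.$$

The operators $D_i$ commute and $\psi_{ij}=-\psi_{ji}$. Therefore

$$\mathrm E_ja_j=0,\qquad \sum_ja_j=0. \tag{A2}$$

Since $g$ vanishes unless $|A|,|B|<2R$,

$$\Big|\sum_{i\ne j}\psi_{ij}\Big|=|(Ah_j-Bc_j)g|\le4R.$$

As a function of coordinate $i$, $g$ is within $1/R$ of a constant. Both $c$ and $h$ have mean zero, so $|\mathrm E_i\psi_{ij}|\le2/R$. Consequently

$$|a_j|\le2\kappa(4R+2T/R)\le12\kappa R\le1.$$

Together with the first identity in (A2), this shows that $1+a_j$ defines a kernel $P$. If $y\sim\nu$, the next state has law $\nu(y')\,T^{-1}\sum_j(1+a_j(y'))=\nu(y')$. Thus $P$ preserves $\nu$.

**The reward.** Define

$$u=T(V_c-\beta PV_c)=V_c+(T-1)(V_c-PV_c).$$

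We have $|V_c|\le1/3$. Only one coordinate moves in a step, so $|V_c-PV_c|\le2/(3T)$. Hence $|u|\le1$, and $u$ is the mean of a sign. By (1), the value function is exactly $V_c$.

**Typical states.** Call $y$ typical if $|A(y)|,|B(y)|\le R/2$. By Hoeffding's inequality, the other states have probability at most $4e^{-R^2/(8T)}=4e^{-\eta^2T/10368}$.

For typical $y$, we have $g=1$ at every state that differs from $y$ in at most two coordinates. Also, $D_iD_j$ leaves $c_ih_j-h_ic_j$ unchanged. This gives $a_j=a_j^\circ$, and so

$$\mathrm E[c(y'_j)\mid y,j]=\kappa\big(\eta_0A_{-j}-\|c\|^2B_{-j}\big).$$

The averages of $A_{-j}$ and $B_{-j}$ over $j$ are $\beta A$ and $\beta B$. Therefore

$$PA=\beta(1+\kappa\eta_0)A-\beta\kappa\|c\|^2B=A/\beta-\beta\kappa\|c\|^2B.$$

Substituting into $u=(A-\beta PA)/3$ gives $u=u^\circ$. ∎

## A2 Extracting Features from a Learner

Every term in (A1) is linear in $h$. We show that a query can detect only a few directions of $h$.

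Call the execution of a learner on exact null expectations its *null run*. It depends only on the learner's random seed.

**Lemma A2.** *Assume (3), and fix a transition learner of accuracy $\varepsilon$. There is a positive semidefinite operator $\Sigma$ on $L^2(\mu)$, of trace at most $5q$, with the following property. Call $c\in\mathcal C$ hidden if some mean-zero $h:X\to[-1,1]$ satisfies*

$$\langle c,h\rangle\ge\eta,\qquad \langle h,\Sigma h\rangle\le\eta^2\tau^2/720. \tag{A3}$$

*Then any two hidden functions satisfy $\|c-c'\|\le2\varepsilon$.*

*Proof.* A query $\varphi$ has a terminal part $\varphi(y,G)$ and a continuing part $\varphi(y,y')$. Let $\mathrm E_0$ denote null expectation conditional on the relevant type of transition. With $i$ uniform in the first formula and $(i,j)$ a uniform pair of distinct indices in the second, define

$$f_\varphi(x)=\mathrm E_0[\varphi(y,G)\,G\mid y_i=x],\qquad k_\varphi(x,x')=\mathrm E_0[\varphi(y,y')\mid y_i=x,\ y'_j=x'].$$

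Here $j$ is the redrawn coordinate. Let $K_\varphi$ be the integral operator with kernel $k_\varphi(x,x')-k_\varphi(x',x)$, and put

$$\Sigma_\varphi=f_\varphi\otimes f_\varphi+K_\varphi^*K_\varphi.$$

Since $|f_\varphi|,|k_\varphi|\le1$, its trace is at most 5. Let $\Sigma$ be the sum of $\Sigma_\varphi$ over the queries of the null run, averaged over the seed.

Let $(c,h)$ satisfy (A3). Condition (3) implies $\eta^2T\ge1296$, so Lemma A1 supplies a process with value $V_c$. Its expectation of $\varphi$ differs from the null expectation by

$$\Delta(\varphi)=T^{-1}\mathrm E_0[\varphi\,G\,u]+\beta\,\mathrm E_0[\varphi\,a_j].$$

We have $|u^\circ|\le1/\eta$ and $|a_j^\circ|\le6/\eta$. Replacing $u,a_j$ by $u^\circ,a_j^\circ$ therefore changes $\Delta(\varphi)$ by at most $7\zeta/\eta$. By (3), this is at most $\tau/2$. After the replacement, the expression equals

$$\tfrac13\beta^2\kappa\|c\|^2\langle f_\varphi,h\rangle+\beta\kappa(T-1)\langle c,K_\varphi h\rangle.$$

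Using $\kappa T\le3/\eta$ and $\|c\|\le1$, we obtain

$$|\Delta(\varphi)|\le\frac3\eta\sqrt{2\langle h,\Sigma_\varphi h\rangle}+\frac\tau2. \tag{A4}$$

By (A3) and Markov's inequality, with probability at least $9/10$ the sum of $\langle h,\Sigma_\varphi h\rangle$ over the null run is at most $\eta^2\tau^2/72$. On this event, (A4) gives $|\Delta(\varphi)|\le\tau$ for every query of that run.

Consider the oracle that returns the null expectation whenever it is within tolerance, and the true expectation otherwise. With probability at least $9/10$, the learner follows its null run. The output of the null run is therefore within $\varepsilon/(3\sqrt T)$ of $V_c$ with probability at least $2/3-1/10>1/2$.

For two hidden functions, these two events intersect. The triangle inequality gives $\|c-c'\|\le2\varepsilon$. ∎

**Proof of Theorem 1.** Let $W$ be spanned by the constants and the eigenvectors of $\Sigma$ with eigenvalue above $\eta^2\tau^2/720$. The trace bound gives $\dim W\le1+3600q/(\eta\tau)^2$.

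Suppose $c$ has $L^1$ distance more than $\eta$ from $W$. By $L^1$–$L^\infty$ duality, there is an $h\perp W$ with $|h|\le1$ and $\langle c,h\rangle>\eta$. This $h$ has mean zero and satisfies (A3). Thus $c$ is hidden, and Lemma A2 proves the first assertion.

If $\varepsilon\le\eta/2$ and such a $c$ exists, adjoin it to $W$. Every other such function is within distance $\eta$ of it in $L^2$, and hence in $L^1$. ∎

## A3 TD with Fixed Features

**Proof of Theorem 2.** Let $W$ attain $\dim_\eta(\mathcal C)$. By Auerbach's lemma, $W$ has a basis $\phi_1,\dots,\phi_N$ with $\|\phi_i\|_1=1$ in which every $v\in W$ has coefficients of magnitude at most $\|v\|_1$.

Let $E=\{\sum_i|\phi_i|\le N/\eta\}$, so that $\mu(E^c)\le\eta$. Put $f_i=(\eta/N)\phi_i\mathbf 1_E$. If $\|c-v\|_1\le\eta$, then $\|v\|_1\le2$ and $\|c-v\mathbf 1_E\|_1\le2\eta$. Moreover, $v\mathbf 1_E$ is a combination of the $f_i$ with coefficients of magnitude at most $2N/\eta$.

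Define $\Phi_i(y)=T^{-1}\sum_jf_i(y_j)$. The vector $\Phi(y)$ has Euclidean norm at most 1. There is a vector $w^*$ of norm at most $\rho=N^{3/2}/\eta$ with

$$\mathrm E|w^*\!\cdot\Phi-V|\le2\eta/3.$$

Let $\hat V_w$ be $w\cdot\Phi$ clipped to $[-1,1]$. The TD error $\delta$ is $G-\hat V_w(y)$ on a terminal transition and $\hat V_w(y')-\hat V_w(y)$ otherwise.

With $e=V-\hat V_w$, equation (1) gives $\mathrm E[\delta\mid y]=e-\beta Pe$. Because $P$ preserves $\nu$, it does not increase $L^2(\nu)$ norms. Hence, for this or any other critic,

$$\mathrm E[\delta\,e(y)]\ge\|e\|^2/T. \tag{A5}$$

Also, $\delta\,(\hat V_w-w\cdot\Phi)\ge0$ pointwise. Indeed, both factors are nonpositive if $w\cdot\Phi>1$, and both are nonnegative if $w\cdot\Phi<-1$. Since $|\delta|\le2$, it follows that

$$\mathrm E[\delta\Phi]\cdot(w^*-w)\ \ge\ \|V-\hat V_w\|^2/T-4\eta/3. \tag{A6}$$

Choose $\tau=\eta/(12\rho\sqrt N)$. Querying the coordinates of $\delta\Phi/2$ gives an estimate $z$ of $\mathrm E[\delta\Phi]$ with Euclidean error at most $2\tau\sqrt N$. In particular $\|z\|\le3$.

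Start from $w_1=0$ and run $K=\lceil(9\rho/\eta)^2\rceil$ steps. In each, project $w_k+\alpha z_k$ onto the ball of radius $\rho$, where $\alpha=\rho/(3\sqrt K)$. Then

$$\|w_{k+1}-w^*\|^2\le\|w_k-w^*\|^2-2\alpha\,z_k\cdot(w^*-w_k)+9\alpha^2.$$

Summing shows that the average of $z_k\cdot(w^*-w_k)$ is at most $3\rho/\sqrt K\le\eta/3$. Query errors contribute at most $4\rho\tau\sqrt N=\eta/3$. By (A6),

$$\frac1K\sum_k\|V-\hat V_{w_k}\|^2\le2T\eta=\frac{\varepsilon^2}{9T}.$$

By convexity, the average of the $K$ critics has accuracy $\varepsilon$. The algorithm uses $NK$ queries. ∎

**Proof of Corollary 1.** Theorem 2 shows that statement 2 implies statement 3, which implies statement 1.

Suppose statement 1 holds. Given $\eta$, take $\varepsilon=\eta/2$ and $T=\lceil C\eta^{-2}\log(2n/\eta)\rceil$. Since $1/\tau\le\mathrm{poly}(n,T,1/\eta)$, condition (3) holds for a sufficiently large constant $C$. Theorem 1 gives statement 2. ∎

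## A4 Analysis of the Artificial Tasks

### A4.1 Pooled Neurons

**Proof of Theorem 3.** For odd $n$, the degree-one and degree-$n$ Fourier coefficients of majority have magnitude

$$2^{1-n}\binom{n-1}{(n-1)/2}\ge(2n)^{-1/2},$$

and the degree-one coefficients are positive [17, Section 5.3].

For even $n$ and $i\in S$, averaging $x_i\max(Z_S,0)$ over $x_i$ gives $(1+\operatorname{sign}Z_{S\setminus\{i\}})/2$. The ReLU feature therefore has degree-one coefficients $1/(2n)$ on $S$, and its top coefficient has magnitude at least $(2n)^{-3/2}$.

Thus $|\langle c_S,\chi_S\rangle|\ge\eta$, where $\eta$ is $(2n)^{-1/2}$, $(2n)^{-3/2}$ and $1/2$ for the three classes. In each case $\eta^2T=\Theta(n)$.

If (3) fails, then $\tau\le2^{-\Omega(n)}$, which proves the lower bound. Otherwise apply Lemma A2 with $\varepsilon=\|c_S\|/2$, a value that does not depend on $S$.

For $|S|=n$, we have $\langle c_S,c_{S^c}\rangle\le0$, and so $\|c_S-c_{S^c}\|>2\varepsilon$. The two functions cannot both be hidden. Taking $h=\pm\chi_S$ or $h=\pm\chi_{S^c}$ shows that one of the two parities has quadratic form under $\Sigma$ above $\eta^2\tau^2/720$. There are at least $2^{n-1}$ complementary pairs, and parities are orthonormal. Therefore

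$$5q\ge\operatorname{tr}\Sigma\ge2^{n-1}\eta^2\tau^2/720,$$

and the cost is $2^{\Omega(n)}$.

For the upper bound, apply (4) with $f(x)=x_i$. The expectation takes one of two known values, according to whether $i\in S$. These values differ by at least $1/(6nT)$. Hoeffding's inequality and a union bound identify $S$ from $O(n^2T^2\log n)$ episodes. ∎

### A4.2 Reduction from Noisy Parities

**Proof of Theorem 4.** A random secret has $|S|\ge2$ except with exponentially small probability. Use Lemma A1 with $c=(\chi_S+\ell_S)/2$, $h=\chi_S$ and $\eta=\eta_0=1/2$. The numbers $\kappa\le6/T$ and $\|c\|^2=(1+1/d)/4$ do not depend on $S$. We simulate transitions of this process from LPN samples.

Double each label to obtain a pair $(x,e)$ with $|e|=2$ and $\mathrm E[e\mid x]=\chi_S(x)$. If we flip bit $k$ of $x$, the new input $\tilde x$ is still uniform, and $\mathrm E[e\mid\tilde x]=s_k\chi_S(\tilde x)$. Choose a terminal transition with probability $1/T$ and a continuing one otherwise.

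**Terminal transitions.** Draw $T$ samples $(y_i,e_i)$ and put

$$\hat u=\tfrac13\beta^2\kappa\|c\|^2\sum_ie_i.$$

Draw a sign $G$ whose mean is $\hat u$ clipped to $[-1,1]$. We have $\mathrm E[\hat u\mid y]=u^\circ$.

**Continuing transitions.** Choose $j\in[T]$ and $k\in[d]$ uniformly. Draw $T+1$ samples and flip bit $k$ in each. Call them $(y_i,e_i)$ for $i\in[T]$, and $(y'_j,e')$. Set

$$\hat a=\frac\kappa2\sum_{i\ne j}\big(y_{i,k}\,e'-e_i\,y'_{j,k}\big).$$

Given $y,y',j$, the index $k$ is still uniform. Hence

$$\mathrm E[\hat a\mid y,y',j]=\frac\kappa2\sum_{i\ne j}\big(\ell_S(y_i)\chi_S(y'_j)-\chi_S(y_i)\ell_S(y'_j)\big)=a_j^\circ.$$

Accept $(y,y')$ with probability $(1+\operatorname{clip}\hat a)/2$, and repeat after a rejection.

**Simulation error.** Both $\hat u$ and $\hat a$ are bounded by absolute constants. The sums $\sum y_{i,k}$ and $\sum e_i/2$ that occur in them are sums of independent fair signs. If these sums have magnitude at most $T/12$, no clipping occurs. Clipping therefore has expected effect $2^{-\Omega(T)}$.

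The exceptional states in Lemma A1 also contribute $2^{-\Omega(T)}$. Thus the acceptance probability is $1/2\pm2^{-\Omega(T)}$, and each simulated transition is within total variation $2^{-\Omega(T)}$ of a true one. For small $b_0$, the error over $K$ transitions is $o(1)$.

**The test.** Run the algorithm for at most $K$ steps and clip its output to $[-1,1]$. If it succeeds, then

$$\langle\hat V,B\rangle\ge\langle V,B\rangle-\tfrac12\|V\|\,\|B\|=\frac16-\frac{\sqrt{1+1/d}}{12}\ge\frac1{24}.$$

On fresh samples, $\hat V(y)\sum_ie_i$ has this mean and variance at most $4T$. With random labels its mean is zero, whatever $\hat V$ is, and the same variance bound holds. Averaging $O(T)$ copies distinguishes the two sources with constant advantage. ∎

### A4.3 One Action, One Neuron, Fixed Delay

**Proof of Theorem 5.** Put $N=n+1$. After the action, set $y=ax$ and $\theta=N/2$. Let $k(y)$ count the coordinates on which $y$ agrees with $s$. The final reward is $\mathbf 1\{k(y)\ge\theta\}$. We construct steps that preserve this indicator.

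The pair $(\theta,y)$ stays fixed unless $N/4<\theta<3N/4$. In that range we call it active and put

$$p_+=\theta/N,\qquad p_-=1-p_+.$$

A *null step* adds $\xi=\pm1$ to $\theta$ with probability $p_\xi$ and independently redraws a uniform coordinate $i$ of $y$.

**The true step.** Let $J(j)$ be the average of $\cos(\omega j)$ over $\omega\in[\frac18,\pi-\frac18]$. Then $J(0)=1$ and $J(j)=0$ for odd $j$. For even $j\ne0$,

$$|J(j)|=\frac{2|\sin(j/8)|}{|j|(\pi-1/4)}\le\frac1{10}.$$

Take $y$, $i$ and the new bit $y'_i$ uniformly. Let $r$ count the agreements with $s$ outside coordinate $i$, and put $j=r-\theta+1$. Let $b,b'\in\{0,1\}$ indicate agreement at $i$ before and after the step. With $m=2n/N$, give $\xi$ the signed weight

$$w_\xi=p_\xi+p_\xi\big(J(j)+J(j-\xi)\big)(-1)^{b+b'}+mJ(j)\,\xi(1-2b)\,\mathbf 1\{b'=\tfrac{1+\xi}2\}. \tag{A7}$$

Summing out $i$ defines a signed measure on $(y,\xi,y')$.

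The two added terms in (A7) sum to zero over $(\xi,b')$ for fixed $b$. They also sum to zero over $b$ for fixed $(\xi,b')$. Thus the marginal of $y$ is uniform, and the marginal of $(\xi,y')$ is $p$ times the uniform law.

**Positivity and conservation.** If $j\notin\{0,\xi\}$, at most one of $J(j)$ and $J(j-\xi)$ is nonzero. Hence $w_\xi\ge0.9p_\xi-0.2>0$. The remaining weights are:

| Case | $(b,b')=(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $\xi=+1,\ j=0$ | $2p_+$ | $m$ | $0$ | $2p_+-m$ |
| $\xi=+1,\ j=1$ | $2p_+$ | $0$ | $0$ | $2p_+$ |
| $\xi=-1,\ j=0$ | $2p_--m$ | $0$ | $m$ | $2p_-$ |
| $\xi=-1,\ j=-1$ | $2p_-$ | $0$ | $0$ | $2p_-$ |

Only two entries can be negative, and both have $y'=y$. For $\xi=+1$ and $k(y)=\theta$, the weights summed over $i$ give $2np_+-\theta m=0$. For $\xi=-1$ and $k(y)=\theta-1$, they give $2np_--(N-\theta)m=0$. The measure on $(y,\xi,y')$ is therefore a probability law and defines a Markov kernel.

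For $\xi=+1$, the indicator could change only through the following moves of $k$:

$$\theta\to\theta,\qquad\theta\to\theta-1,\qquad\theta+1\to\theta.$$

For $\xi=-1$, the corresponding moves are

$$\theta-1\to\theta-1,\qquad\theta-1\to\theta,\qquad\theta-2\to\theta-1.$$

All six have probability zero by the table and the two sums above. The indicator is preserved, which proves assertion 1.

Coordinate $i$ of $(2G-1)ax$ has mean of sign $s_i$ and magnitude at least $(2n)^{-1/2}$. Hoeffding's inequality and a union bound prove assertion 2.

**Intermediate queries.** By induction on the marginals, $y$ is uniform and independent of $\theta$ at every time. Also, $\theta$ has the same law as under null steps.

For a query $\varphi$, let $\Delta_s(\varphi)$ be its true expectation minus its null expectation. Fix $\theta,i,y_i,y'_i,\xi$. The query becomes a function $f$ of the other $n-1$ bits, with $|f|\le1$. Up to a constant phase,

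$$e^{\mathrm i\omega r}=\prod_{l\ne i}\big(\cos\tfrac\omega2+\mathrm i\,s_ly_l\sin\tfrac\omega2\big).$$

For uniform $s$, Parseval's identity gives

$$\mathrm E_s\big|\mathrm E_y[f\,e^{\mathrm i\omega r}]\big|^2=\sum_U\hat f(U)^2\big(\cos\tfrac\omega2\big)^{2(n-1-|U|)}\big(\sin\tfrac\omega2\big)^{2|U|}\le\big(\cos\tfrac1{16}\big)^{2(n-1)}.$$

The coefficients of the $J$ terms in (A7), summed over $\xi$, have total magnitude at most $2+2m\le6$. Therefore

$$\mathrm E_s|\Delta_s(\varphi)|\le6\big(\cos\tfrac1{16}\big)^{n-1}. \tag{A8}$$

The initial decision and the inactive steps have laws that do not depend on $s$.

**The final query.** Define the null reward as $\mathbf 1\{\theta\le N/4\}$. Conditional on an inactive final $\theta$, it differs from the true reward with probability at most $e^{-n/8}$, by Hoeffding's inequality.

To bound the probability of remaining active, let $F(\theta)=\binom N\theta$. In an active step,

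$$\frac{\mathrm E[F(\theta')\mid\theta]}{F(\theta)}=\frac{N+2}{N}\cdot\frac{\theta(N-\theta)}{\theta(N-\theta)+N+1}\le\frac N{N+2}.$$

Since $1\le F\le2^N$ and $T\ge N(N+2)$, the final state is active with probability at most $2^Ne^{-2N}\le e^{-N}$. A query about the final transition thus has $|\Delta_s|\le4e^{-n/8}$, so it also satisfies (A8).

**The output policy.** Draw $s$ uniformly, and let the oracle return null expectations whenever they are within tolerance. The queries of the null run do not depend on $s$. By (A8), Markov's inequality and a union bound, the learner leaves that run with probability at most $6q(\cos\frac1{16})^{n-1}/\tau$.

The policy produced by the null run is independent of $s$. Its returns for $s$ and $-s$ sum to 1, so its average return is $1/2$. Returns are at most 1, so the bound in assertion 3 holds on average over $s$, and hence for some $s$. ∎

## A5 References

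[1] E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

[2] B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*, 2009.

[3] J. A. Arjona-Medina, M. Gillhofer, M. Widrich, T. Unterthiner, and S. Hochreiter. RUDDER: Return decomposition for delayed rewards. arXiv:1806.07857, 2018.

[4] F. Beleznay, T. Grobler, and C. Szepesvári. Comparing value-function estimation algorithms in undiscounted problems. Technical Report TR-99-02, Mindmaker Ltd., 1999.

[5] J. Bhandari, D. Russo, and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.

[6] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

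[7] D. Cheikhi and D. Russo. On the statistical benefits of temporal difference learning. *ICML*, 2023.

[8] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*, 2015.

[9] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

[10] N. Golowich, A. Moitra, and D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. *FOCS*, 2024.

[11] C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu. Accelerating Gaussian diffusions. *Annals of Applied Probability*, 3(3), 1993.

[12] S. M. Kakade, A. T. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.

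[13] A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6), 2008.

[14] D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gap in reinforcement learning. *COLT*, 2022.

[15] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6), 1998.

[16] M. Li, K.-Z. Lee, and E. Bareinboim. Counterfactual Shapley credit assignment. arXiv:2607.16999, 2026.

[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3, 1988.

[19] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5), 1997.

[20] R. Wang, D. P. Foster, and S. M. Kakade. What are the statistical limits of offline RL with linear function approximation? *ICLR*, 2021.

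[21] G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

[22] Y. Zhang, Q. Cai, Z. Yang, Y. Chen, and Z. Wang. Can temporal-difference and Q-learning learn representation? A mean-field theory. *NeurIPS*, 2020.
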